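# A Ratio Law for Fréchet Change-Point Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet scan of Dubey and Müller locates a change in a sequence of independent random objects. We ask how its accuracy, for a single fixed change, depends on the accuracy of the two sample Fréchet means. On a manifold, we impose smoothness and nondegeneracy conditions under which two distinct means are estimated at rates $r_i=n^{-1/(2p_i)}$. If $p_1>p_2$, the number of misplaced observations has exact order $r_1^2/r_2^2$, with an explicit one-sided limit law. If $p_1=p_2$, it is bounded in probability. On spheres of high dimension this gives an example with a cube-root rate, which returns to $1/n$ when the second mean is made as hard to estimate as the first. Under the assumptions of Dubey and Müller, we prove the rate $n^{-1/2}$ and construct a compact subset of $\mathbb R^3$ on which it is exact. In bounded separable Hadamard spaces the number of misplaced observations has exponential tails, without any entropy condition. A second pass with the means held fixed restores the rate $1/n$ in every totally bounded space, provided the two means are well separated.

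## 1. Introduction

When the mean of a real-valued sequence shifts by a fixed amount, the shift can be located to within a bounded number of observations. The two unknown means have no asymptotic effect on this error (Hinkley, 1970; Bai, 1994). The same rate, $1/n$ on the unit time scale, holds for broad classes of nonparametric estimators (Dümbgen, 1991; Ben Hariz, Wylie and Zhang, 2007). Slower rates are known to arise when the change-point model is misspecified (Song, Banerjee and Kosorok, 2016).

For data in a metric space, Dubey and Müller (2020) proposed a scan based on Fréchet variances. Its distinctive ingredient is the *contaminated* variance, the spread of one segment about the Fréchet mean of the other. They proved consistency of its maximizer and controlled the terms of the scan at the rate $n^{-1/(2+\beta)}$, where $\beta$ is an entropy exponent.

Later work has studied other criteria. Jiang, Zhu and Shao (2024) and Zhang, Zhu and Shao (2026) use self-normalized scans. Dubey and Zheng (2023) obtain a nearly optimal rate from distance profiles. Henneuse, Runge, Truong and Nguyen obtain the rate $1/n$ for a penalized criterion under an upper curvature bound. To our knowledge, the exact rate of the original estimator has not been determined.

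An ordinary Fréchet variance is evaluated at a minimizer, so it reacts weakly to an error in the mean. A contaminated variance reacts at first order. This raises a question that is absent from the classical problem: *does the difficulty of estimating the two means carry over to the change-point?* The question has content because sample Fréchet means can converge more slowly than $n^{-1/2}$. Such means are called smeary (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019; Eltzner, 2022).

We show that in smooth, nondegenerate settings the error is governed by the *mismatch* between the two means. When their rates differ, the number of misplaced observations is of the order of the ratio of their squared errors, and the estimate falls in the segment with the harder mean (Theorem 1). Without smoothness, even two root-$n$ consistent means do not ensure the classical rate: under the assumptions of Dubey and Müller, the exact worst-case rate is $n^{-1/2}$ (Theorems 2 and 3). Neither effect occurs in bounded separable Hadamard spaces (Theorem 4). Both are removed by a second pass of the scan (Proposition 1).

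Section 2 describes the estimator, and Section 3 gives the assumptions and results. Section 4 contains examples and Section 5 a discussion. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Model

Let $(\Omega,d)$ be a bounded separable metric space. Fix $0<c<\tau<1-c$, let $n\ge 1/c$ and put $m=[n\tau]$. The observations are independent, with $Y_1,\dots,Y_m\sim P_1$ and $Y_{m+1},\dots,Y_n\sim P_2$.

Write $f_y=d^2(y,\cdot)$ and $F_i=\int f_y\,dP_i(y)$. The Fréchet mean $\mu_i$ minimizes $F_i$, and $V_i=F_i(\mu_i)$. Put
$$\Delta_1=F_1(\mu_2)-V_1,\qquad \Delta_2=F_2(\mu_1)-V_2,\qquad D=V_1-V_2,\qquad J=\Delta_1+\Delta_2 .$$
We assume throughout that $\kappa=(D^2+J^2)^{1/2}>0$. In asymptotic statements, $P_1$, $P_2$ and $\tau$ are fixed.

### 2.2. The scan function

Split points $k$ and $l$ always lie between $[nc]$ and $n-[nc]$. Let
$$L_k=\frac1k\sum_{i\le k}f_{Y_i},\qquad R_k=\frac1{n-k}\sum_{i>k}f_{Y_i}.$$
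Let $a_k$ and $b_k$ be any measurable minimizers of $L_k$ and $R_k$, which we assume exist. Define
$$D_k=L_k(a_k)-R_k(b_k),\qquad J_k=L_k(b_k)-L_k(a_k)+R_k(a_k)-R_k(b_k),$$
$$S_k=\frac kn\Big(1-\frac kn\Big)(D_k^2+J_k^2).$$
Here $L_k(b_k)$ and $R_k(a_k)$ are the contaminated variances. Up to a factor that does not depend on $k$, $S_k$ is the scan function $T_n(k/n)$ of Dubey and Müller. Let $\hat k$ be any maximizer of $S_k$, and let $\hat\tau=\hat k/n$.

The scan is symmetric under time reversal, so it is enough to study one side of $m$.

### 2.3. How the means enter the scan

For $k<l$, let $Q=R_l-L_l$ and
$$A=Q(a_k)-Q(a_l),\qquad B=Q(b_k)-Q(b_l),\qquad U=\sum_{i=k+1}^{l}(f_{Y_i}-L_l).$$
When $l=m$ and $k=m-j$, we write $A_j$, $B_j$ and $U_j$.

The following heuristic explains the ratio law. Moving the split from $m$ to $m-j$ transfers $j$ observations with law $P_1$ from left to right. If the $i$th mean is estimated at rate $r_i$, one observation moves it by about $r_i/\sqrt n$. The left mean moves at random, so $A_j$ has size $r_1\sqrt{j/n}$. The right mean is pulled in one direction, so $B_j$ has size $r_2j/\sqrt n$. The scan gains from $A_j$ and loses from $B_j$, and the two balance at $j\approx r_1^2/r_2^2$.

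## 3. Theory

### 3.1. Assumptions

Let $\mathcal B(\mu,\delta)$ denote a ball and $\mathcal N$ a covering number. Each assumption is made for $i=1,2$.

**(B1)** $\Omega$ is totally bounded, and $\mu_i$ is well separated: $\inf_{d(\omega,\mu_i)>\delta}F_i(\omega)>V_i$ for every $\delta>0$.

**(B2)** There are $\delta_0,C>0$ such that $F_i-V_i\ge d^2(\cdot,\mu_i)/C$ on $\mathcal B(\mu_i,\delta_0)$, and for all $\delta\le\delta_0$,
$$\int_0^1\sqrt{\log\mathcal N(\epsilon\delta,\mathcal B(\mu_i,\delta),d)}\,d\epsilon\le C .$$

Dubey and Müller work in a totally bounded space under four assumptions:

- (A1) unique means and uniform local quadratic growth for all mixtures of $P_1$ and $P_2$;
- (A2) uniqueness and uniform separation of all weighted sample means;
- (A3) the entropy bound in (B2) at every point, and a global entropy bound;
- (A4) a quadratic expansion of $F_i$ at $\mu_i$.

Their (A1) and (A3) imply (B2). Their (A2) and the uniform law of large numbers imply (B1).

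For the ratio law we replace (B2) by the following conditions.

**(M1)** The means are distinct. A neighborhood of $\mu_i$ has a chart onto a Euclidean ball, with $\mu_i$ at the origin. For $y$ in the supports of $P_1$ and $P_2$, the functions $f_y$ are smooth in this chart, with derivatives of each order bounded uniformly in $y$.

**(M2)** In coordinates $x=(x',x'')$,
$$F_i(x)=V_i+G_i(x')+|x''|^2 .$$
The leading Taylor term of $G_i$ is a homogeneous polynomial $\Phi_i$ of degree $p_i+1\ge2$, whose Hessian is positive definite at every $x'\neq0$. The block $x''$ may be absent, and is absent if $p_i=1$.

**(M3)** The covariance matrix $\Sigma_i$ of $\nabla_{x'}f_Y(\mu_i)$ under $P_i$ is nonsingular. The vectors $g_1=\nabla_{x'}F_2(\mu_1)$ and $g_2=\nabla_{x'}F_1(\mu_2)$ are nonzero.

The smoothness in (M1) holds on compact submanifolds of Euclidean space with the chordal metric. It also holds on compact Riemannian manifolds if the supports avoid the cut loci of the two means.

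In (M2), $p_i$ is necessarily odd, and $p_i=1$ is the regular case. If the Hessian of $F_i$ is singular, the splitting lemma provides the coordinates, with $x'$ corresponding to its kernel. The condition on $\Phi_i$ is automatic if this kernel is one-dimensional and $G_i$ does not vanish to infinite order.

### 3.2. Main results

We begin with a deterministic inequality. It is a sample counterpart of Proposition 1 of Dubey and Müller, which shows that the population scan peaks at $\tau$. Put
$$Z_k=\{(1-k/n)(D_k^2+J_k^2)\}^{1/2},\qquad\text{so that}\qquad S_k=(k/n)Z_k^2 .$$

**Lemma 1.** *Let $k<l$ and $\gamma=(n-l)/(n-k)$. Let $\varepsilon$ be the largest value of $|U|$ at $a_k,b_k,a_l,b_l$. With constants depending only on $c$ and the diameter of $\Omega$,*
$$J_k=\gamma(J_l+A-B)+O(\varepsilon/n),\tag{3.1}$$
$$Z_k\le Z_l+(A-B)_++C\varepsilon/n,\tag{3.2}$$
$$-B\le\{U(b_l)-U(b_k)\}/(l-k).\tag{3.3}$$

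It follows that a large localization error must be caused by movement of the sample means.

**Lemma 2.** *Under (B1), $\hat\tau\to\tau$ in probability. Moreover, there is $c_0>0$ such that*
$$\lim_{M\to\infty}\limsup_{n\to\infty}P\big(\hat k=m-j\text{ and }A_j-B_j<c_0j/n\text{ for some }j\ge M\big)=0 .$$

To state the ratio law, note that $\nabla\Phi_i$ is a homeomorphism, because $\Phi_i$ is strictly convex and superlinear. Define independent random vectors $X_1,X_2$ by
$$\nabla\Phi_1(X_1)\sim N(0,\Sigma_1/\tau),\qquad \nabla\Phi_2(X_2)\sim N(0,\Sigma_2/(1-\tau)).$$
With $H_i=\nabla^2\Phi_i(X_i)$, set
$$\alpha=\frac{|\Sigma_1^{1/2}H_1^{-1}g_1|}{\tau},\qquad 
\beta=\frac{g_2^{\top}H_2^{-1}g_2}{1-\tau}+1_{\{p_2=1\}}\frac{\kappa^2+2\tau D\Delta_1}{2\tau(1-\tau)J}.$$
Both are almost surely positive. Let $\xi$ maximize $W(t)-t$ over $t\ge0$, where $W$ is a standard Brownian motion independent of $X_1,X_2$.

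**Theorem 1.** *Assume (B1) and (M1)–(M3), and let $r_i=n^{-1/(2p_i)}$. In the charts, $a_m/r_1\Rightarrow(X_1,0)$ and $b_m/r_2\Rightarrow(X_2,0)$.*

*(a) If $p_1=p_2$, then $\hat k-m=O_P(1)$.*

*(b) If $p_1>p_2$, then $P(\hat k<m)\to1$ and*
$$\frac{m-\hat k}{r_1^2/r_2^2}\Rightarrow\Big(\frac\alpha\beta\Big)^2\xi .$$

The case $p_1<p_2$ follows by time reversal. When the second mean is regular, the error of $\hat\tau$ has order $r_1^2$, the squared error of the first mean.

We next drop smoothness and return to quadratic growth.

**Theorem 2.** *Under (B1) and (B2), and in particular under (A1)–(A3), $\hat\tau-\tau=O_P(n^{-1/2})$.*

**Theorem 3.** *There are a compact set $\Omega\subset\mathbb R^3$, with the Euclidean distance, and distributions $P_1,P_2$ satisfying (A1)–(A4), such that for all $c<\tau<1-c$,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\big(|\hat k-m|\le\eta\sqrt n\big)=0 .$$

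In this example the two distributions have disjoint supports. Every mixture of them has the same Fréchet mean and variance as in $\mathbb R^3$. The loss of accuracy is therefore invisible in the population scan function.

The classical rate does hold if quadratic growth is required of all distributions, including the empirical ones.

**Theorem 4.** *Let $\Omega$ be separable with diameter at most one. Suppose there is $\lambda>0$ such that every Borel probability measure $P$ has a Fréchet mean $\mu_P$ with*
$$\int\{f_y(\omega)-f_y(\mu_P)\}\,dP(y)\ge\lambda\,d^2(\omega,\mu_P)\qquad\text{for all }\omega.\tag{3.4}$$
*Then there is $C=C(c,\lambda)$ such that, for all $n\ge1/c$ and $t>0$,*
$$P(|\hat k-m|\ge t)\le C\exp(-\kappa^2t/C).$$

Inequality (3.4) holds with $\lambda=1$ in Hadamard spaces (Sturm, 2003, Propositions 4.3 and 4.4). After rescaling, Theorem 4 therefore covers bounded closed convex sets of univariate distributions with the Wasserstein metric. It also covers such sets of covariance matrices or graph Laplacians with the Frobenius metric. Its proof uses the stability argument of Bousquet and Elisseeff (2002), which has been applied to barycenters by Escande (2024) and Brunel and Serres (2024).

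Finally, we apply the familiar device of refitting with the nuisance parameters held fixed. Let $\tilde k$ maximize the scan obtained by replacing $J_k$ with
$$\tilde J_k=(R_k-L_k)(a_{\hat k})-(R_k-L_k)(b_{\hat k}).$$
This requires no new Fréchet means.

**Proposition 1.** *Under (B1), $\tilde k-m=O_P(1)$.*

## 4. Examples

### 4.1. An ellipse

Let $\Omega=\{(\sqrt2\cos\phi,\sin\phi)\}$ with the Euclidean distance, and let $P_1$ be uniform on the two points $\phi=\pm\pi/3$. Then $F_1(\phi)=V_1+(1-\cos\phi)^2$, so $p_1=3$. If $P_2$ is uniform on a short arc about $\phi=\pi/2$, then $p_2=1$ and (M3) holds. By Theorem 1, $n^{1/3}(\tau-\hat\tau)$ has a positive, nondegenerate limit.

### 4.2. Spheres with the geodesic distance

We use a construction of the type studied by Eltzner (2022). On $S^q$, let $\Pi$ be the uniform distribution on the latitude $\langle y,\mu_1\rangle=-\epsilon$. At angle $\phi$ from $\mu_1$, its Fréchet function is
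$$\Gamma(\phi)=E\arccos^2\big(-\epsilon\cos\phi+\sqrt{1-\epsilon^2}\,T\sin\phi\big),$$
where $T$ is one coordinate of a uniform point on $S^{q-1}$.

Let $q\to\infty$, so that $T\to0$, and then let $\epsilon\to0$. The even function $\{\Gamma(\phi)-\Gamma(0)\}/(\pi\epsilon)$ tends to $\cos\phi-1$, uniformly on $[0,\pi]$ and with all derivatives on $[-1,1]$.

Take $P_1$ proportional to $\delta_{\mu_1}+\nu\Pi$, with $\nu=-2/\Gamma''(0)$. Then $F_1-V_1$ is proportional to $\phi^2+\nu\{\Gamma(\phi)-\Gamma(0)\}$. This function has zero second derivative at the origin, and tends in the same sense to
$$\phi^2-2+2\cos\phi=\phi^4/12+\cdots,$$
which is positive for $\phi\ne0$. Hence, for small $\epsilon$ and then large $q$, the mean $\mu_1$ is unique, $p_1=3$ and $F_1'(1)>0$.

Place $\mu_2$ at distance one from $\mu_1$, and consider two choices of $P_2$. In both, the supports avoid the two antipodes and (M3) holds.

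- If $P_2$ is uniform on a small ball about $\mu_2$, the error of $\hat\tau$ has order $n^{-1/3}$.
- If $P_2$ is a rotated copy of $P_1$, the error of the second mean worsens from $n^{-1/2}$ to $n^{-1/6}$, while the error of $\hat\tau$ improves to $O_P(1/n)$.

## 5. Discussion

Contaminated variances make the scan sensitive to a change in the mean. They also pass the fluctuations of the sample means into the estimated location. The slow rates above belong to the estimator, since Proposition 1 attains $1/n$ in the same models. Our results concern localization only, and do not bear on the level or power of the associated test.

Smeary means are exceptional, and the space in Theorem 3 is built for the purpose. Condition (M1) also excludes mass near the cut loci, as in the circular examples of Hotz and Huckemann (2015). We do not determine the rate in that case, or when $g_1$ or $g_2$ vanishes.

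## Appendix: Proofs

The functions $f_y$ are uniformly bounded and uniformly Lipschitz. We write $\|\cdot\|$ for the supremum norm on $\Omega$. The constant $C$ may change between occurrences.

We use one standard maximal inequality. Let $\zeta_1,\zeta_2,\dots$ be i.i.d. centered random functions with a fixed Lipschitz constant, on a set $\mathcal K$ of diameter at most $\delta$. Then
$$E\max_{j\le K}\sup_{\omega,\omega'\in\mathcal K}\Big|\sum_{i\le j}\{\zeta_i(\omega)-\zeta_i(\omega')\}\Big|\le C\sqrt K\int_0^\delta\sqrt{1+\log\mathcal N(\epsilon,\mathcal K)}\,d\epsilon.\tag{A.1}$$
This follows from Hoeffding's inequality, chaining (van der Vaart and Wellner, 1996, Corollary 2.2.5) and Doob's inequality.

### Proof of Lemma 1

We have
$$L_k=L_l-\frac Uk,\qquad R_k=\gamma R_l+(1-\gamma)L_l+\frac U{n-k}.\tag{A.2}$$
Since $J_k=(R_k-L_k)(a_k)-(R_k-L_k)(b_k)$, this gives (3.1).

Evaluating at $a_k$ and $a_l$ shows that $\min L_k=\min L_l+O(\varepsilon/n)$. Bound $\min R_k$ below by evaluating (A.2) at $b_k$, and above by $\gamma R_k(b_l)+(1-\gamma)R_k(a_l)$. The result is
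$$D_k=\gamma D_l-e+O(\varepsilon/n),\qquad 0\le e\le\gamma(1-\gamma)J_l .\tag{A.3}$$
By convexity of the square,
$$(\gamma D_l-e)^2+\gamma^2J_l^2\le\gamma D_l^2+\frac{e^2}{1-\gamma}+\gamma^2J_l^2\le\gamma D_l^2+\gamma^2(2-\gamma)J_l^2\le\gamma(D_l^2+J_l^2).$$
Now $J_k\ge0$ and $\gamma(1-k/n)=1-l/n$, so the triangle inequality gives (3.2).

Finally, $R_k(b_k)\le R_k(b_l)$ and $R_l(b_k)\ge R_l(b_l)$. By (A.2),
$$(l-k)\{L_l(b_k)-L_l(b_l)\}\le U(b_l)-U(b_k).$$
Since $-B\le L_l(b_k)-L_l(b_l)$, this proves (3.3). ∎

### Proof of Lemma 2

Total boundedness gives a strong law of large numbers uniformly over $\Omega$. Applied to $Y_m,Y_{m-1},\dots$, it yields
$$\lim_{M\to\infty}\limsup_{n\to\infty}P\Big(\max_{j\ge M}\|U_j\|/j>\eta\Big)=0\qquad\text{for every }\eta>0.\tag{A.4}$$
Together with (B1), the uniform law also gives $\max_{k\le m}d(a_k,\mu_1)\to0$, $b_m\to\mu_2$ and $Z_m\to\kappa\sqrt{1-\tau}$, in probability.

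If $\hat k=k=m-j$, then $S_k\ge S_m$, so
$$Z_k-Z_m\ge Z_m\big(\sqrt{m/k}-1\big)\ge Z_m\,j/(2n).\tag{A.5}$$
With (3.2) and (A.4), this proves the second assertion for $c_0=\kappa\sqrt{1-\tau}/4$.

Uniformly over $j\ge\eta n$, we have $A_j=o_P(1)$ and, by (3.3), $-B_j\le2\|U_j\|/j=o_P(1)$. Hence $P(\hat k\le m-\eta n)\to0$. Time reversal completes the proof. ∎

Under (B1), we can therefore choose $\eta_n\to0$, as slowly as we wish, with $P(|\hat k-m|\le\eta_nn)\to1$. On this range of $k$, $\|L_k-L_m\|+\|R_k-R_m\|\le C\eta_n$. Consequently,
$$\max_{|k-m|\le\eta_nn}\{d(a_k,\mu_1)+d(b_k,\mu_2)\}=o_P(1).\tag{A.6}$$

### Proof of Theorem 1

Put $s_i=r_i/\sqrt n=r_i^{1-p_i}/n$ and $N=\max(1,r_1^2/r_2^2)$. Since $N=o(n)$, we may assume $N=o(\eta_nn)$. Below, $k=m-j$, and all bounds are uniform in $j\le\eta_nn$. By (A.6), the sample means lie in the charts with probability tending to one.

Let $w_j$ be the supremum of $|\nabla U_j|+|\nabla^2U_j|$ over both charts. Applying (A.1) to the derivatives, and then summing over dyadic blocks, gives
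$$E\max_{j\le K}w_j\le C\sqrt K,\qquad E\max_{j\ge K}w_j/j\le C/\sqrt K.\tag{A.7}$$
Likewise, the first two derivatives of $L_m-F_1$ and $R_m-F_2$ are uniformly $O_P(n^{-1/2})$.

*Step 1: the means at the true split.* The equation $\nabla L_m(a_m)=0$ gives
$$\nabla F_1(a_m)=-\nabla L_m(\mu_1)+o_P(n^{-1/2}).$$
By (M2) and homogeneity, $a_m''=O_P(n^{-1/2})$ and
$$\nabla\Phi_1(a_m'/r_1)=-\sqrt n\,\nabla_{x'}L_m(\mu_1)+o_P(1).$$
Hence $a_m/r_1\Rightarrow(X_1,0)$. The same argument applies to $b_m$. By (M3), $X_i\ne0$ almost surely.

*Step 2: the movement of the means.* Let $\bar H_1$ and $\bar G_1$ be the averages of $\nabla^2L_m$ and $\nabla^2G_1$ along the segment from $a_m$ to $a_k$. Define $\bar H_2,\bar G_2$ in the same way from $R_m,G_2,b_m,b_k$. Put
$$\rho_1=(|a_m'|+|a_k'|)^{p_1-1},\qquad \rho_2=(|b_m'|+|b_k'|)^{p_2-1}.$$
Near zero, the eigenvalues of $\nabla^2G_i(x')$ are comparable to $|x'|^{p_i-1}$. Those of $\bar G_i$ are therefore comparable to $\rho_i$.

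By Step 1, $1/\rho_i=O_P(r_i^{1-p_i})=o_P(\sqrt n)$. Also $\bar H_i=\operatorname{diag}(\bar G_i,2I)+O_P(n^{-1/2})$, and $\rho_i=o_P(1)$ whenever the second block is present. Thus
$$\bar H_i^{-1}=\operatorname{diag}(\bar G_i^{-1},0)+o_P(1/\rho_i).\tag{A.8}$$
By (A.2), the first-order conditions at $k$ and $m$ give
$$a_k-a_m=\frac{\bar H_1^{-1}\nabla U_j(a_k)}k,\qquad b_k-b_m=-\frac{\bar H_2^{-1}\{j\nabla L_m(b_k)+\nabla U_j(b_k)\}}{n-m}.\tag{A.9}$$
Along the two segments, $\nabla(R_m-L_m)$ tends to $\nabla F_2(\mu_1)$ and $-\nabla F_1(\mu_2)$, respectively. It follows that
$$A_j=\frac1k\Big\{g_1^\top\bar G_1^{-1}\nabla_{x'}U_j(a_k)+o_P(1)\frac{w_j}{\rho_1}\Big\},\tag{A.10}$$
$$B_j=\frac j{n-m}\Big\{g_2^\top\bar G_2^{-1}g_2+\frac{o_P(1)+O_P(1)\,w_j/j}{\rho_2}\Big\}.\tag{A.11}$$

*Step 3: tightness.* By (A.10), $|A_j|\le O_P(1)\,s_1w_j$. The first-order condition for $b_k$ gives $|b_k'|^{p_2}\le Cj/n+O_P(n^{-1/2})$, so
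$$\rho_2\le O_P(1)\,(j/n+n^{-1/2})^{1-1/p_2}.$$
Use (A.7) and $g_2\ne0$ in (A.11). For large $M$ and $n$, with probability arbitrarily close to one, all $j\ge M$ satisfy $B_j\ge j/(Cn\rho_2)>0$. On that event,
$$\frac{|A_j|}{B_j}\le O_P(1)\Big\{\frac{r_1}{r_2}\,\frac{w_j}j+1_{\{p_2\ge3\}}\frac{s_1w_j}{(j/n)^{1/p_2}}\Big\},$$
where the factor $O_P(1)$ does not depend on $M$.

By (A.7), the maximum of the first term in braces over $j\ge MN$ has expectation at most $C/\sqrt M$. When $p_2\ge3$, the maximum of the second has expectation at most
$$Cr_1\sum_{K\le2n\text{ dyadic}}(K/n)^{1/2-1/p_2}=O(r_1).$$
So, with probability arbitrarily close to one, $A_j<B_j$ for all $MN\le j\le\eta_nn$. Lemma 2 gives $(m-\hat k)_+=O_P(N)$.

By time reversal, $(\hat k-m)_+=O_P(\max(1,r_2^2/r_1^2))$. This proves (a). In case (b) it shows that $(\hat k-m)_+=O_P(1)$.

*Step 4: the limit.* Let $p_1>p_2$, so that $N\to\infty$. Take $j=[Nt]$, with $t$ in a compact subset of $[0,\infty)$.

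By (A.9), $a_k-a_m=O_P(s_1\sqrt N)=o_P(r_1)$. If $p_2\ge3$, then $N\le n^{1/3}$ and $b_k-b_m=O_P(s_2N)=o_P(r_2)$. If $p_2=1$, then $\nabla^2\Phi_2$ is constant. In either case $r_i^{1-p_i}\bar G_i\Rightarrow H_i$, jointly and uniformly in $t$.

By (A.6) and (A.7),
$$N^{-1/2}\nabla_{x'}U_j(a_k)=N^{-1/2}\sum_{i=m-j+1}^m\nabla_{x'}f_{Y_i}(\mu_1)+o_P(1).$$
This converges to a Brownian motion with covariance $\Sigma_1$. The limit is independent of $X_1,X_2$, because these $o(n)$ observations are negligible in Step 1. Since $s_1\sqrt N=s_2N$, (A.10) and (A.11) give
$$\frac{A_j-B_j}{s_2N}\Rightarrow\alpha W(t)-\frac{g_2^\top H_2^{-1}g_2}{1-\tau}\,t .$$

It remains to expand the scan. By (A.4), $\|U_j\|=o_P(N)$ uniformly in $t$. Up to $O(\|U_j\|/n)$, (A.2) places $\min R_k$ between $\gamma\min R_m+(1-\gamma)L_m(b_k)$ and the same expression with $b_m$ in place of $b_k$. Using (3.1) and $s_2\ge1/n$, we obtain
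$$D_k-D_m=-\frac{j(D+\Delta_1)}{n(1-\tau)}+o_P(s_2N),\qquad J_k-J_m=A_j-B_j-\frac{jJ}{n(1-\tau)}+o_P(s_2N).$$
Substitution in $S_k$ yields
$$S_k-S_m=2\tau(1-\tau)J\,(A_j-B_j)-\frac jn(\kappa^2+2\tau D\Delta_1)+o_P(s_2N).$$
Now $ns_2=1$ if $p_2=1$, and $ns_2\to\infty$ otherwise. Hence, in the topology of uniform convergence on compact sets,
$$\frac{S_{m-[Nt]}-S_m}{2\tau(1-\tau)J\,s_2N}\Rightarrow\alpha W(t)-\beta t .$$
The limit has a positive supremum. By Brownian scaling, its unique maximizer is distributed as $(\alpha/\beta)^2\xi$.

For fixed $M$, the time reversals of (3.2) and (A.9) give
$$\max_{m\le k\le m+M}(S_k-S_m)=O_P(s_1)=o_P(s_2N).$$
With Step 3, this shows that $P(\hat k<m)\to1$. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) proves (b). ∎

### Proof of Theorem 2

Under (B2), the bound (A.1) on $\mathcal B(\mu_i,\delta)$ is $C\delta\sqrt K$. Consider the shell $2^{\ell-1}<\sqrt n\,d(\omega,\mu_1)\le2^\ell$ within $\mathcal B(\mu_1,\delta_0)$. By Markov's inequality, the probability that $L_k(\omega)-L_k(\mu_1)$ falls below half its expectation, somewhere on the shell and for some $k\le m$, is at most $C2^{-\ell}$.

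Sum over the outer shells, and apply (A.1) to the remaining ball. This gives
$$L_k(\omega)-L_k(\mu_1)\ge d^2(\omega,\mu_1)/C-O_P(1/n),$$
uniformly over $k\le m$ and $\omega\in\mathcal B(\mu_1,\delta_0)$. The same holds for $R_m$ near $\mu_2$. In particular, $\max_{k\le m}d(a_k,\mu_1)=O_P(n^{-1/2})$, so $\max_j|A_j|=O_P(n^{-1/2})$.

Let $k=m-j$ with $j\le\eta_nn$. Optimality of $b_k$ gives
$$R_m(b_k)-R_m(\mu_2)\le C(j/n)\,d(b_k,\mu_2).$$
Hence $d(b_k,\mu_2)\le Cj/n+O_P(n^{-1/2})$. For a fixed $C_1$ and large $M$, with probability arbitrarily close to one, both $b_k$ and $b_m$ then lie in $\mathcal B(\mu_2,C_1j/n)$ whenever $M\sqrt n\le j\le\eta_nn$.

On this event, (3.3) bounds the maximum of $-B_j/(j/n)$ over that range by
$$\sum_K\frac{4n}{K^2}\max_{j\le K}\ \sup_{\omega,\omega'\in\mathcal B(\mu_2,C_1K/n)}|U_j(\omega)-U_j(\omega')|,$$
where $K$ runs over the powers of two in $[\sqrt n,2\eta_nn]$. By (A.1), this sum has expectation at most $C\sum_KK^{-1/2}=O(n^{-1/4})$.

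Thus $A_j-B_j\le O_P(n^{-1/2})+o_P(1)\,j/n$ on that range. For large $M$ this is less than $c_0j/n$, with probability arbitrarily close to one. Lemma 2 and time reversal finish the proof. ∎

### Proof of Theorem 3

*The space.* Let $\mathcal T$ be the triangle with vertices $(\pm1,0)$ and $(0,1)$, viewed in the plane $\mathbb R^2\times\{0\}$. For $y=(x,z)\in\mathcal T$ and a small constant $\theta>0$, put
$$v(y)=(1-x^2)^2|x|^3\big(2+\sin|x|^{-1/2}\big)e^{-z/x^2},\qquad h(y)=\theta\{4x^2(1-x^2)^2-v(y)\},$$
with $v(0,z)=0$. Then $h$ is continuously differentiable, and
$$h\ge\theta x^2(1-x^2)^2,\qquad |\nabla h|\le C\theta|x|(1-x^2).$$
For $x\ne0$ and $s=z/x^2$, differentiation gives
$$|v_{xx}|\le C,\qquad |v_{xz}|\le C(1-x^2)|x|^{-1/2}(1+s)e^{-s},\qquad v_{zz}\ge(1-x^2)^2|x|^{-1}e^{-s}.$$
So $v_{xz}^2\le Cv_{zz}$, and therefore $\nabla^2v\succeq-CI$ off the axis $x=0$.

Let $\psi(y)=|y|^2-h(y)$. Choose $\theta$ so small that $|\nabla h|^2\le4h$ and $\nabla^2\psi\succeq I$ off the axis. Since $\psi$ is continuously differentiable, $\psi-|y|^2/2$ is convex on all of $\mathcal T$. Define
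$$\pi(y)=\Big(y-\tfrac12\nabla h(y),\ \sqrt{h(y)-\tfrac14|\nabla h(y)|^2}\Big)\in\mathbb R^3,\qquad\Omega=\pi(\mathcal T).$$
The map $\pi$ is continuous, and it fixes the vertices and the axis. For $y,y'\in\mathcal T$, expanding the square gives
$$|y-\pi(y')|^2-h(y)=\psi(y)-\psi(y')-\langle\nabla\psi(y'),y-y'\rangle\ge\tfrac12|y-y'|^2 .\tag{A.12}$$

*The assumptions.* Let $P_1$ be uniform on $(\pm1,0)$, and let $P_2$ be the point mass at $(0,1)$. A distribution on the three vertices with Euclidean mean $y$ has Fréchet function $1-|y|^2+|y-\omega|^2$. By (A.12), its unique Fréchet mean is $\pi(y)$ and its Fréchet variance is $1-\psi(y)$.

Inequality (A.12) and uniform continuity of $\pi$ give (A2). The Euclidean mean $y$ of any mixture of $P_1$ and $P_2$ lies on the axis. Its Fréchet function therefore exceeds its minimum by exactly $|\omega-y|^2$, which gives (A1) and (A4). Assumption (A3) holds in any bounded subset of $\mathbb R^3$.

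*The scan.* The second segment is constant. In the time reversal of Lemma 1 we thus have $U=0$, $A=0$ and $B\ge0$. Since $S_m>0$, it follows that $S_k<S_m$ for $k>m$. Hence $\hat k\le m$.

Let $k=m-j$, with $j=[t\sqrt n]$ and $0\le t\le1$. The Euclidean means of the two segments are $y_L=(x_k,0)$ and $y_R=(O(n^{-1/2}),\gamma)$. Here $x_k$ is an average of $k$ fair signs and $\gamma=(n-m)/(n-k)$. By (A.12), uniformly in $t$,
$$D_k=\psi(y_R)-\psi(y_L)=\gamma^2+O_P(1/n),$$
$$J_k=\langle\nabla\psi(y_L)-\nabla\psi(y_R),\,y_L-y_R\rangle=2\gamma^2+\theta|x_k|\big(2+\sin|x_k|^{-1/2}\big)+O_P(1/n).$$
Let $\sigma_j$ be the sum of the signs with indices $k+1,\dots,m$. Then $x_k-x_m=-\sigma_j/m+O_P(1/n)=O_P(n^{-3/4})$. Therefore
$$\sqrt n(S_k-S_m)=-5(1+2\tau)t+4\theta\tau(1-\tau)\sqrt n|x_m|\big\{\sin|x_k|^{-1/2}-\sin|x_m|^{-1/2}\big\}+o_P(1),$$
$$|x_k|^{-1/2}-|x_m|^{-1/2}=\operatorname{sgn}(x_m)\,\frac{\sigma_j}{2m|x_m|^{3/2}}+o_P(1).$$

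*The limit.* We claim that
$$\big(\sqrt n\,x_m,\ |x_m|^{-1/2}\bmod2\pi,\ n^{-1/4}\sigma_{[t\sqrt n]}\big)\Rightarrow(X,\Theta,W(t)),$$
with independent components, where $X\sim N(0,1/\tau)$, $\Theta$ is uniform and $W$ is a Brownian motion.

To see this, restrict $\sqrt n|x_m|$ to a compact subset of $(0,\infty)$. One period of the phase $|x_m|^{-1/2}$ then spans a number of consecutive lattice values of $x_m$ of order $n^{1/4}$. Across these values the phase increments have ratios tending to one. By the binomial local limit theorem, so do the probabilities. This gives the first two components.

Given $x_m$, the likelihood ratio of the last $[\sqrt n]$ signs with respect to fair signs is a ratio of two binomial probabilities. By the same theorem, it tends to one uniformly when their sum is at most $n^{1/3}$ in absolute value. Donsker's theorem now proves the claim.

Consequently, $\sqrt n(S_{m-[t\sqrt n]}-S_m)$ converges weakly, in the uniform topology on $[0,1]$, to
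$$\Lambda(t)=-5(1+2\tau)t+4\theta\tau(1-\tau)|X|\Big\{\sin\Big(\Theta+\frac{W(t)}{2\tau|X|^{3/2}}\Big)-\sin\Theta\Big\}.$$
Almost surely $\cos\Theta\ne0$, so the law of the iterated logarithm gives $\sup_{[0,1]}\Lambda>0$. By the portmanteau theorem,
$$\limsup_{n\to\infty}P(m-\hat k\le\eta\sqrt n)\le P\Big(\sup_{[0,\eta]}\Lambda\ge\sup_{[0,1]}\Lambda\Big).$$
The right side tends to zero with $\eta$, because $\Lambda$ is continuous and $\Lambda(0)=0$. ∎

### Proof of Theorem 4

Constants now depend only on $c$ and $\lambda$. Suppose that two samples of size $k$ differ in one point and have means $a,a'$. Adding their inequalities (3.4) gives $2\lambda d^2(a,a')\le4d(a,a')/k$. Thus
$$d(a,a')\le2/(\lambda k).\tag{A.13}$$

*Step 1: one increment.* Fix $k<l\le m$ and put $j=l-k$. Condition on $Y_{l+1},\dots,Y_n$ and on the unordered values $y_1,\dots,y_l$ of the first $l$ observations. The transferred block is then a uniformly chosen subset $I$ of size $j$, while $L_l,R_l,a_l,b_l$ are fixed.

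Let $\omega_I$ be any one of $a_k,b_k,a_l,b_l$. By (A.13), exchanging an element of $I$ with one outside $I$ moves $\omega_I$ by at most $C/n$. It therefore changes each of $A$, $B$ and $U(\omega_I)/n$ by at most $C/n$. Also,
$$U(\omega_I)=\frac1l\sum_{i\in I,\ i'\notin I}(f_{y_i}-f_{y_{i'}})(\omega_I).$$
In the expectation over $I$, pair each term with the one obtained by exchanging $i$ and $i'$. The two cancel up to $C/n$, so $|E\,U(\omega_I)|\le Cj/n$.

By (3.3), it follows that $E(-B)\le C/n$. By (3.4) and (A.2),
$$\lambda d^2(a_k,a_l)\le L_l(a_k)-L_l(a_l)\le\{U(a_k)-U(a_l)\}/k .$$
Hence $E\,d^2(a_k,a_l)\le Cj/n^2$ and $EA\le C\sqrt j/n$.

Reveal the elements of $I$ one at a time, and apply the Azuma–Hoeffding inequality to $A$, $B$ and the four values of $U/n$. With (3.2), this gives
$$P\big(Z_k-Z_l>Cx\sqrt{l-k}/n\big)\le Ce^{-x^2},\qquad x\ge1.\tag{A.14}$$

*Step 2: chaining.* Let $K$ be a power of two. Each interval $(m-j,m]$ with $j\le K$ is a union of dyadic blocks, at most one of each length $K2^{-\ell}$. There are at most $2^\ell$ blocks of that length. Apply (A.14) to each of them with $x+\ell$ in place of $x$. A union bound gives
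$$P\Big(\max_{j\le K}(Z_{m-j}-Z_m)>Cx\sqrt K/n\Big)\le Ce^{-x^2},\qquad x\ge1.\tag{A.15}$$

*Step 3: conclusion.* Replace one observation by an independent copy and use (A.13). Since $E\,L_m(a_m)\le V_1$, this gives
$$\lambda E\,d^2(a_m,\mu_1)\le E\{F_1(a_m)-L_m(a_m)\}\le C/n .$$
The same holds for $b_m$. Apply the bounded differences inequality to $d(a_m,\mu_1)$ and $d(b_m,\mu_2)$, and Hoeffding's inequality to $L_m$ and $R_m$ at $\mu_1,\mu_2$. Outside an event of probability $Ce^{-n\kappa^2/C}$, we obtain $|D_m-D|+|J_m-J|\le\kappa/2$, and so $Z_m\ge\kappa/C$.

By (A.5) and (A.15), the probability that $Z_m\ge\kappa/C$ and $K/2<m-\hat k\le K$ is at most $Ce^{-\kappa^2K/C}$. We may assume $\kappa^{-2}\le t\le n$, since otherwise the theorem is trivial. Summing over dyadic $K\ge t$ and reversing time completes the proof. ∎

### Proof of Proposition 1

By Lemma 2 and (A.6), $a_{\hat k}\to\mu_1$ and $b_{\hat k}\to\mu_2$ in probability. Hence $\tilde J_m=J_m+o_P(1)$.

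For $k=m-j$, (A.2) gives $\tilde J_k=\gamma\tilde J_m+O(\|U_j\|/n)$. In (A.3) we have $0\le e\le\gamma(1-\gamma)|\tilde J_m|+o_P(1)\,j/n$. Define $\tilde Z_k$ as $Z_k$, with $\tilde J_k$ in place of $J_k$. The proof of (3.2) then gives, uniformly in $j$,
$$\tilde Z_k\le\tilde Z_m+C\|U_j\|/n+o_P(1)\,j/n .$$
If $\tilde k=m-j$, then (A.5) holds for $\tilde Z$. By (A.4), for large $M$ and $n$ these two inequalities are incompatible for all $j\ge M$, with probability arbitrarily close to one. Time reversal treats the other side. ∎

## References

Bai, J. (1994). Least squares estimation of a shift in linear processes. *J. Time Series Anal.* **15**.

Ben Hariz, S., Wylie, J. J. and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Ann. Statist.* **35** 1802–1826.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2**.

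Brunel, V.-E. and Serres, J. (2024). Concentration of empirical barycenters in metric spaces. *Proc. Algorithmic Learning Theory*.

Dubey, P. and Müller, H.-G. (2020). Fréchet change-point detection. *Ann. Statist.* **48** 3312–3335. Numbering follows arXiv:1911.11864.

Dubey, P. and Zheng, M. (2023). Change point inference for non-Euclidean data sequences using distance profiles. arXiv:2311.16025.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.* **19**.

Eltzner, B. (2022). Geometrical smeariness – a new phenomenon of Fréchet means. *Bernoulli* **28**.

Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* **47**.

Escande, P. (2024). On the concentration of the minimizers of empirical risks. *J. Mach. Learn. Res.* **25**.

Henneuse, H., Runge, V., Truong, C. and Nguyen, T. L. Efficient multiple change-point detection on CAT spaces. Preprint.

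Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika* **57**.

Hotz, T. and Huckemann, S. (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.* **67**.

Jiang, F., Zhu, C. and Shao, X. (2024). Two-sample and change-point inference for non-Euclidean valued time series. *Electron. J. Stat.* **18**.

Song, R., Banerjee, M. and Kosorok, M. R. (2016). Asymptotics for change-point models under varying degrees of mis-specification. *Ann. Statist.* **44**.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* **338** 357–390.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, Y., Zhu, C. and Shao, X. (2026). Change-point detection for object-valued time series. arXiv:2606.00858.
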